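# A Three-Quarters Law for Dimension-Independent Property Estimation with Small Persistent Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A receiver sees copies of an unknown state one at a time and must estimate the means of $M$ bounded observables. Between copies it keeps an unlimited classical record and a register of $b$ qubits. We study the worst case over observables in unrestricted dimension, at fixed accuracy $\epsilon\le1/100$. About $M$ copies are needed when $b=0$, while polylogarithmically many suffice if whole copies can be stored. We show that for $C\log^2M\le b\le M^{o(1)}$ the copy complexity is $M^{3/4\pm o(1)}$. If the register is reset after every $T$ copies, the complexity is $M^{3/4}+M/\sqrt T$, up to a factor $b^2\,\mathrm{polylog}\,M$. A small coherent register therefore gives a polynomial saving over the worst-case memoryless rate, and it must stay coherent for about $\sqrt M$ copies to deliver the full saving. The lower bound allows arbitrary adaptive instruments. It rests on a direct-sum argument for receivers with free classical memory, and its hard instances have very large dimension.

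## 1 Introduction

Property estimation asks for the values $\operatorname{Tr}(\rho O_1),\dots,\operatorname{Tr}(\rho O_M)$, given copies of an unknown state $\rho$ [Aar18]. Its dimension-independent cost is known at two extremes. Without quantum memory, some families require about $M$ copies [CCHL21]. With joint measurements on several copies, $\mathrm{polylog}\,M$ copies always suffice [JHL26, GPSTW26].

Tao and Shen [TS26a] studied the receiver between these extremes. It has a register far too small to hold a copy, but may keep that register coherent for the whole experiment. They asked whether such a register can break the memoryless barrier. For local Pauli and Majorana families, and the register sizes they consider, they showed that it essentially cannot.

Their general bound contains a term $(2K-2)\beta$, where $K$ is the register dimension and $\beta\ge1/M$ for $M$ reflections. This term pays for interference between a new copy and information already stored. It makes the bound vacuous as soon as the register can hold the index of one observable. This leaves open how much such interference can achieve.

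We answer this question in the dimension-independent setting, at fixed accuracy.

- **An estimator for every family.** With $O(\log^2M)$ qubits, $\widetilde O(M^{3/4})$ copies suffice for any $M$ bounded observables in any dimension.
- **A matching lower bound.** In sufficiently large dimension, some families require $\widetilde\Omega(M^{3/4}/(b+1)^2)$ copies from every $b$-qubit receiver with $b\le M^{1/5}$. An instance with one hidden bias cannot show this, because our search procedure handles one bias with $\widetilde O(M^{2/3})$ copies. We hide $M^{1/4}$ biases and prove that their costs add.
- **The value of coherence time.** For a register of polylogarithmic size, large enough to run our estimator, coherence over $T$ copies saves a factor $\widetilde\Theta(\min\{\sqrt T,M^{1/4}\})$ in the worst case.

Section 2 states the results, Section 3 explains the proofs, and Sections 4 and 5 cover related work and the model. Sections 6 and 7 prove the lower bound. Section 8 constructs the estimator.

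## 2 Main results

Let $N^*(M,b,T,\epsilon)$ be the least $N$ with the following property. For every dimension and every list of $M$ Hermitian contractions, some $b$-qubit receiver with coherence time $T$ uses $N$ copies and, on every state, estimates all the means to error $\epsilon$ with probability at least $2/3$. We allow $T=\infty$. Section 5 gives the full model. Throughout, $\Lambda=\lceil\log_2M\rceil$.

### 2.1 The three-quarters law

**Theorem 2.1.** There is an absolute constant $C$ such that the following hold for each fixed $\epsilon\in(0,1)$, all sufficiently large $M$, and all $1\le T\le\infty$.

(a) If $b\ge C\Lambda^2$, then
$$N^*(M,b,T,\epsilon)\le\Big(M^{3/4}+\frac M{\sqrt T}\Big)\Lambda^{C}.$$

(b) If $\epsilon\le1/100$ and $b\le M^{1/5}$, then
$$N^*(M,b,T,\epsilon)\ge\Big(M^{3/4}+\frac M{\sqrt T}\Big)\frac1{(b+1)^2\Lambda^{C}}.$$

**Corollary 2.2.** For fixed $\epsilon\le1/100$ and $C\Lambda^2\le b\le M^{o(1)}$, we have $N^*(M,b,\infty,\epsilon)=M^{3/4\pm o(1)}$.

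The theorem concerns copies only. The estimator is not claimed to be computationally efficient, and the powers of $\Lambda$ are large. The lower bound uses non-explicit families of very large dimension, so it does not constrain bounds that are allowed to grow with the number of source qubits.

### 2.2 A single-copy estimate in fourth moment

The estimator begins with a memoryless stage, which may be useful on its own.

**Theorem 2.3.** For any Hermitian contractions $O_1,\dots,O_M$ and any $N\ge1$, there is an adaptive memoryless receiver that uses at most $2N$ copies and outputs $\nu\in[-1,1]^M$ satisfying, for every $\rho$,
$$\mathbb E\,\frac1M\sum_j\big(\nu_j-\operatorname{Tr}\rho O_j\big)^4\le\frac{C\ln^2(2N)}N .$$

At fixed accuracy, all but a fraction $\gamma$ of the means can thus be learned from $\widetilde O(1/\gamma)$ single-copy measurements, whatever the dimension.

## 3 Proof ideas

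### 3.1 Where the exponent comes from

Take a source with $m$ tensor factors. Each factor carries $L$ nearly free observables, of which at most one is biased. We call a biased observable a *spike*.

A memoryless receiver can test one observable on every factor at once, so it needs about $L$ copies. A small register can find one spike among $L$ candidates with about $L^{2/3}$ copies. It can pursue only a few spikes at a time, so this route costs about $mL^{2/3}$. The two costs agree at $m=L^{1/3}$. Then $M=mL=L^{4/3}$, and both equal $M^{3/4}$.

### 3.2 Replacing the source by hidden signs

For nearly free observables, each instrument has a description in which it draws one hidden classical sign per observable. A spike merely reweights its own sign. The record learns $O(m)$ bits about the signs in each step, and the register holds at most $b$ bits about them.

We revise the resolvent induction of [TS26a] to use both facts. Information that enters the record is absorbed into the reference state. Information in the register is followed for $\sqrt n$ steps and then charged. After $n$ steps, the total squared response to a single spike is $\widetilde O(mn+(b+1)n^{3/2})$.

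### 3.3 Adding the costs of many spikes

Cut the run into epochs of about $L^{2/3}$ copies. The difficulty is that the record and register entering an epoch may depend arbitrarily on the true spikes.

We therefore introduce *decoy* spikes, drawn like the true ones but absent from the source. The receiver's state is independent of the decoys, so the one-spike bound applies to them. We show that the outcome of an epoch would remain plausible if all but polylogarithmically many decoys were switched on. Each epoch then says little about which members of the combined set are real. A successful receiver must determine exactly that, so it needs about $m$ epochs.

### 3.4 The estimator

Theorem 2.3 leaves a sparse set of wrong estimates. To find them, the register stores a small set of indices in superposition. Each copy weakly creates index $j$, with amplitude proportional to the $j$th residual observable. Creation of a wrong index adds coherently across copies, while the other indices contribute noise. A gentle test periodically removes that noise and preserves the accumulated amplitude.

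## 4 Related work

**Memory restrictions.** Chen, Cotler, Huang and Li [CCHL21] proved the memoryless barrier and a bound for persistent memory. Chen, Gong and Ye [CGY24] treated Pauli estimation with bounded-copy measurements. The closest work is [TS26a], from which we take the model and the resolvent identity in Section 6.3. Its sequels recover logarithmic factors [TS26b] and allow larger registers for local Paulis [TS26c]. At constant accuracy and $K\ge M$, the persistent-memory bounds in these papers do not exceed order $\sqrt M$.

**Dimension-independent estimators.** Sinha [Sin25] and Chen, O'Donnell, Pelecanos and Wright [COPW26] obtain about $\sqrt M$ copies. Sinha's read-once implementation keeps an ancilla for each observable. Li [Li26] obtains mean-square guarantees from fresh copies with one probe per observable. The polylogarithmic bounds [JHL26, GPSTW26] measure several copies jointly. Theorem 2.3 follows their strategy of combining pretty-good measurements with the minimax theorem, using a different potential.

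**Borrowed techniques.** Lemma 6.1 combines strong convergence [HT05] with the row–column duality behind the noncommutative Khintchine inequality [LPP91]. Conditioning on earlier signs is correlation rounding [RT12, BH13]. Guessing the memory between epochs goes back to Borodin and Cook [BC82], and to [Aar05, KSW07] for quantum memory. The latter two papers also use polynomial behavior in the number of marked items. Our marking step uses sample-based Hamiltonian simulation [LMR14], as in oracle sketching [ZZN+26]. Finding one bias is a quantum form of the hide-and-seek problem [Sha14].

| Retained memory | Coherence time | Worst-case copies, fixed $\epsilon\le1/100$ | Result |
|---|---|---|---|
| None | – | $\widetilde\Theta(M)$ | [CCHL21] |
| $\Theta(\log^2M)$ qubits | $T\le\sqrt M$ | $\widetilde\Theta(M/\sqrt T)$ | Theorem 2.1 |
| $\Theta(\log^2M)$ qubits | $T\ge\sqrt M$ | $\widetilde\Theta(M^{3/4})$ | Theorem 2.1 |
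| Several whole copies | polylogarithmic | $\mathrm{polylog}\,M$ | [JHL26, GPSTW26] |

## 5 Preliminaries

### 5.1 The persistent-memory model

Put $K=2^b$ and $\kappa=1+\ln K$. In each step, the receiver applies an instrument from the register and one fresh copy to the register. The instrument depends arbitrarily on the record, and its outcome is appended to the record. Outcome sets are finite but of unrestricted size. The output is a function of the final record.

Coherence time $T$ means that the register is reset to a fixed state after copies $T,2T,\dots$.

States of the record and register are block-diagonal matrices, with one block per record. We identify a function of the record with a block-scalar matrix. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

### 5.2 Distances

Write $\mathsf h(A,B)=\|\sqrt A-\sqrt B\|_2$. This distance decreases under channels. It satisfies $\|A-B\|_1\le2\mathsf h(A,B)$, and $\mathsf h(A,B)^2$ is at most the relative entropy. For Hermitian $Y$, Cauchy–Schwarz gives
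$$|\operatorname{Tr}(A-B)Y|\le\mathsf h(A,B)\big(\sqrt{\operatorname{Tr}AY^2}+\sqrt{\operatorname{Tr}BY^2}\big).\tag{1}$$

For block-diagonal $X$ with spectrum in $[1/2,2]$, put $f(X)=2-\operatorname{Tr}AX-\operatorname{Tr}BX^{-1}$, and let $d(A,B)=\max_Xf(X)$. Then
$$\mathsf h(A,B)^2\le8d(A,B),\qquad\operatorname{Tr}A(X-I)^2\le6d(A,B)-3f(X).\tag{2}$$

For the first inequality, take a projective measurement attaining the fidelity $F=\|\sqrt A\sqrt B\|_1$ [Wat18], with outcome laws $p$ and $p'$. Let $X$ be $\sqrt{p'/p}$ clipped to $[1/2,2]$. Then $f(X)\ge\frac14\sum(\sqrt p-\sqrt{p'})^2=(1-F)/2$. Hölder's inequality gives $F^2\le\operatorname{Tr}\sqrt A\sqrt B$, so $\mathsf h^2\le4(1-F)$.

For the second, the feasible test $X'=2X(I+X)^{-1}$ satisfies
$$f(X')=\tfrac12f(X)+\tfrac12\operatorname{Tr}A(X-I)^2(I+X)^{-1}.$$

## 6 Lower bounds for one spike

### 6.1 The hard family

We use the following theorem of Haagerup and Thorbjørnsen [HT05]. Let $X_1,\dots,X_L$ be independent normalized GUE matrices of size $D$, and fix Hermitian matrices $Y_j$. Almost surely,
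$$\limsup_{D\to\infty}\Big\|\sum_jY_j\otimes X_j\Big\|\le\Big\|\sum_jY_j\otimes s_j\Big\|\le2\Big\|\sum_jY_j^2\Big\|^{1/2},$$
where the $s_j$ are free standard semicircular elements.

**Lemma 6.1.** For all $L$ and $K'$ there are a dimension $D$ and traceless Hermitian contractions $G_1,\dots,G_L$ on $\mathbb C^D$, with $\operatorname{Tr}G_j^2\ge D/10$, that have the following property. For every unital completely positive map $\mathcal P$ into matrices of size at most $K'$, there are matrices $u_j$ with
$$\mathcal P(G_j)=u_j+u_j^*,\qquad\sum_ju_ju_j^*\preceq I.$$

*Proof.* Let $G_j$ be one third of the traceless part of $X_j$. Apply the quoted theorem to a finite net in the space of Hermitian $K'\times K'$ tuples. For large $D$, some realization satisfies the norm and trace conditions and
$$\Big\|\sum_jY_j\otimes G_j\Big\|\le\Big\|\sum_jY_j^2\Big\|^{1/2}\tag{3}$$
for all Hermitian tuples of size at most $K'$.

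By the minimax theorem, it suffices to find, for each invertible state $A$, a decomposition with $\sum_j\operatorname{Tr}Au_ju_j^*\le1$. Solve $\mathcal P(G_j)=A^{-1}C_j+C_jA^{-1}$ for Hermitian $C_j$, and put $u_j=A^{-1}C_j$. Then
$$Q:=\sum_j\operatorname{Tr}Au_ju_j^*=\sum_j\operatorname{Tr}C_jA^{-1}C_j=\tfrac12\sum_j\operatorname{Tr}C_j\mathcal P(G_j).$$
Assume $Q>0$, and define
$$W=A+Q^{-1}\sum_jC_jA^{-1}C_j,\qquad Y_j=Q^{-1/2}W^{-1/2}C_jW^{-1/2}.$$
We have $\operatorname{Tr}W=2$. Since $W^{-1}\preceq A^{-1}$, we also have $\sum_jY_j^2\preceq I$. By (3),
$$2\sqrt Q=\sum_j\operatorname{Tr}\big[W^{1/2}Y_jW^{1/2}\mathcal P(G_j)\big]\le\operatorname{Tr}W\,\Big\|\sum_jY_j^{\mathsf T}\otimes\mathcal P(G_j)\Big\|\le2.\qquad\square$$

The source has $m$ factors, of dimensions $D_1,\dots,D_m$. Factor $i$ carries $L$ observables from Lemma 6.1, with $K'=K^2D_1\cdots D_{i-1}$. We assume $mL\le M$ and pad the list with zeros.

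A *spike* $(j,\pm)$ puts the factor containing $G_j$ in the state $(I\pm G_j/4)/D_i$. A factor without a spike is maximally mixed. The source is the product of these states.

All means on an empty factor vanish, and a spiked factor has a mean of magnitude at least $1/40$. Estimates of accuracy $1/100$ therefore identify the spiked factors.

### 6.2 Hidden signs

Fix the states of some factors and absorb them into the receiver's instruments. Call the remaining factors *free*, and let $\tau$ be their maximally mixed state.

**Lemma 6.2.** (a) Let $\{\Phi_a\}$ be an instrument from the register and the free factors to the register. There is an instrument $\{\Phi_{a,g}\}$ on the register alone, with a sign $g_j$ for each observable of a free factor, such that
$$\sum_g\Phi_{a,g}=\Phi_a(\cdot\otimes\tau),\qquad\sum_gg_j\Phi_{a,g}=\tfrac12\Phi_a(\cdot\otimes G_j\tau).$$
For every input state, $\mathbb Eg_j=0$ and $\sum_j\mathbb E\big(\mathbb E[g_j\mid a,g_{<j}]\big)^2\le2m$.

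(b) Let $G_S$ be a product of independently and uniformly chosen observables, one from each factor in a set $S$ of free factors. For every completely positive map $\Phi$ between the same spaces and every $A\succeq0$,
$$\mathbb E\|\Phi(A\otimes G_S\tau)\|_1\le(2/\sqrt L)^{|S|}\operatorname{Tr}\Phi(A\otimes\tau).$$

*Proof.* Consider a completely positive map whose last input factor is $i$. Feed $I/D_i$ or $G_j/D_i$ into that factor, and let $C_0$ or $C_j$ be the Choi matrix of the remaining map. These matrices have size at most $K^2D_1\cdots D_{i-1}$. Normalizing on the support of $C_0$ and applying Lemma 6.1 gives
$$C_j=C_0^{1/2}(u_j+u_j^*)C_0^{1/2},\qquad\sum_ju_ju_j^*\preceq I.$$

(a) For $g\in\{\pm1\}^L$, write $u(g)=\sum_jg_ju_j$ and set
$$C(g)=2^{-L-1}C_0^{1/2}\Big[(I+u(g))(I+u(g))^*+I-\sum_ju_ju_j^*\Big]C_0^{1/2}\succeq0.$$
Then $\sum_gC(g)=C_0$ and $\sum_gg_jC(g)=C_j/2$. Apply this to $\Phi_a$ and the last free factor, then to each resulting map and the previous free factor, and so on. This proves the two identities. Since $G_j$ is traceless, $\mathbb Eg_j=0$.

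Given $a$ and the signs already drawn, the signs of the next factor have density
$$1+\sum_jg_j\operatorname{Re}\omega(u_j)+\sum_{j<k}g_jg_k\operatorname{Re}\omega(u_ju_k^*)$$
with respect to the uniform law, for some state $\omega$. Its second moment is at most $1+1+\frac12<e$. Hence, given $a$, the relative entropy of all the signs from the uniform law is at most $m$. The chain rule and Pinsker's inequality finish (a).

(b) Absorb the factors outside $S$ and consider the last factor in $S$. The matrix
$$\widetilde C_j=C_0^{1/2}\big(L^{-1/2}I+L^{1/2}u_ju_j^*\big)C_0^{1/2}$$
dominates $\pm C_j$, and its average over $j$ is at most $2C_0/\sqrt L$. Write $C_j$ as the difference of the positive matrices $(\widetilde C_j\pm C_j)/2$, and induct on $|S|$. $\square$

### 6.3 The response to one spike

**Proposition 6.3.** Run any receiver for $n\le M$ steps from any fixed state of its record and register. Let $A$ be the final state when the free factors are maximally mixed. Let $B_j$ be the final state when the spike $(j,+)$ is added to a free factor. Then
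$$\sum_j\mathsf h(A,B_j)^2\le\Gamma(n):=C\big(mn+\kappa\Lambda n^{3/2}\big).$$
The same holds for the spikes $(j,-)$.

*Proof.* Apply Lemma 6.2(a) to every instrument, and fix $j$. At each step, add the signs $g_{<j}$ to the record, keep the $j$th sign hidden, and discard the others. Enlarging the record can only increase $\mathsf h$.

Let $\mathcal F_t$ be the enlarged record after step $t$, and let $g_t$ now denote the hidden sign of that step. Let $\mathcal N_t$ be the step's channel without the spike. Let $\mathcal G_t$ be the same map with each branch weighted by $g_t/2$. The spiked channel is $\mathcal N_t'=\mathcal N_t+\mathcal G_t$. Write $A_t$ and $B_t$ for the two trajectories. All expectations below are taken without the spike.

Put
$$\iota_t=I(g_1,\dots,g_t:\text{register after step }t\mid\mathcal F_t),\qquad\mu_t=\mathbb E\big(\mathbb E[g_t\mid\mathcal F_t]\big)^2.$$
The chain rule over $j$ and the Holevo bound control the first quantity. Conditioning on all earlier signs, Jensen's inequality and Lemma 6.2(a) control the second. For every $t$,
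$$\sum_j\iota_t\le\ln K,\qquad\sum_j\mu_t\le2m.\tag{4}$$

*Step 1: a tilted reference.* Let $q=\lceil\sqrt n\rceil$, and set $\ell_0=1$. Let $\chi_t$ be the indicator that $\ell_0,\dots,\ell_t\in[1/2,3/2]$, and put $w_t=\chi_{t-1}\ell_{t-1}$. If $s$ is the last multiple of $q$ strictly below $t$, define
$$J_t=\tfrac12\sum_{s<u\le t}w_ug_u,\qquad\ell_t=\ell_s+\mathbb E[J_t\mid\mathcal F_t].$$
Then $\ell_t$ is a martingale.

Let $\sigma$ be the register state given $\mathcal F_t$, and let $\sigma_g$ be the state given the hidden signs as well. Let $Z_t$ be the block-diagonal matrix whose block at a record is the probability of that record times $\mathbb E[J_t(\sigma_g-\sigma)\mid\mathcal F_t]$. Put $Z_t^\circ=0$ if $q$ divides $t$, and $Z_t^\circ=Z_t$ otherwise. By construction,
$$\ell_tA_t+Z_t=\mathcal N_t(\ell_{t-1}A_{t-1}+Z^\circ_{t-1})+w_t\mathcal G_t(A_{t-1}).\tag{5}$$

By Azuma's inequality, $|J_t|\le C\sqrt{q\Lambda}$ except with probability $2M^{-6}$. On that event use (1), and on its complement use $|J_t|\le q$. Cauchy–Schwarz then gives, for every block-diagonal Hermitian $Y$,
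$$|\operatorname{Tr}Z_tY|^2\le\nu_t\operatorname{Tr}A_tY^2,\qquad\nu_t:=C(q\Lambda\iota_t+M^{-2}).\tag{6}$$

The increment $\ell_t-\ell_{t-1}$ equals $\frac12w_t\mathbb E[g_t\mid\mathcal F_t]+r_t$. Here $r_t$ is zero if $q$ divides $t-1$, and otherwise
$$r_t=\mathbb E[J_{t-1}\mid\mathcal F_t]-\mathbb E[J_{t-1}\mid\mathcal F_{t-1}].$$
We have $\mathbb Er_t^2=\operatorname{Tr}[Z^\circ_{t-1}\mathcal N_t^*(r_t)]$. So (6) and the Kadison–Schwarz inequality give $\mathbb Er_t^2\le\nu_{t-1}$. Consequently
$$\mathbb E(\ell_n-1)^2\le2\Xi,\qquad\Xi:=\sum_t(\mu_t+\nu_t).\tag{7}$$

*Step 2: backward resolvents.* Choose $t^*$ to maximize $d(A_t,B_t)$. Call the maximum $d^*$, and let $X_{t^*}$ attain it. For $t\le t^*$, define
$$X_{t-1}=\big(\mathcal N_t'^*(X_t^{-1})\big)^{-1},\qquad Y_t=X_t-I.$$
All spectra stay in $[1/2,2]$, and $\operatorname{Tr}B_tX_t^{-1}$ does not depend on $t$. Put
$$E_t=\mathcal N_t'^*(X_t)-X_{t-1},\qquad R_t=Y_{t-1}-\mathcal N_t^*(Y_t)=\mathcal G_t^*(Y_t)-E_t.$$

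Take a dilation $\mathcal N_t^*(X)=V^*\pi(X)V$ in which the hidden sign is a reflection $\hat g$ commuting with $\pi$. Then $\mathcal G_t^*(X)=\frac12V^*\hat g\,\pi(X)V$ and $V^*\hat gV=0$. With $\delta=\pi(X_t)V-VX_{t-1}$, expansion gives
$$E_t=\delta^*(I+\hat g/2)\pi(X_t^{-1})\delta\succeq\tfrac14\delta^*\delta,\qquad\mathcal G_t^*(Y_t)=\tfrac12V^*\hat g\,\delta.$$
Thus $\mathcal G_t^*(Y_t)^2\preceq E_t$. Since $\|E_t\|\le3/2$, it follows that
$$R_t^2\preceq5E_t.\tag{8}$$

*Step 3: telescoping.* Let $S_t=\operatorname{Tr}[\chi_t(\ell_tA_t+Z_t^\circ)Y_t]$ and $v=\max_{t\le t^*}\operatorname{Tr}A_tY_t^2$. By (5),
$$S_{t-1}=\operatorname{Tr}[\chi_{t-1}(\ell_tA_t+Z_t)Y_t]+\operatorname{Tr}[\chi_{t-1}Z^\circ_{t-1}R_t]-\operatorname{Tr}[w_tA_{t-1}E_t].$$
Since $w_t\ge\chi_{t-1}/2$, equations (6) and (8) bound the last two terms together by $\frac52\nu_{t-1}$. By (6), the first term exceeds $S_t$ by at most
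$$\mathbb E\big[(\chi_{t-1}-\chi_t)(|\ell_t|+1)\big]+\nu_t+\mathbf 1_{q\mid t}\sqrt{\nu_tv}.$$
When $\ell_t$ first leaves $[1/2,3/2]$, we have $|\ell_t|+1\le10(\ell_t-1)^2$. By optional stopping and (7), these expectations sum to at most $C\Xi$. The same bounds give $\mathbb E(\chi_t\ell_t-1)^2\le C\Xi$, and hence $|S_t-\operatorname{Tr}A_tY_t|\le C\sqrt{v\Xi}$. Therefore
$$\mathcal D:=\max_{t\le t^*}\big(\operatorname{Tr}A_tY_t-\operatorname{Tr}A_{t^*}Y_{t^*}\big)\le C\Xi+C\sqrt v\Big(\sqrt\Xi+\sum_{q\mid t}\sqrt{\nu_t}\Big).$$

The objective $f$ for $(A_t,B_t)$ at $X_t$ is at least $d^*-\mathcal D$. At $t=0$ it is nonpositive, so $d^*\le\mathcal D$. Now (2) gives $v\le6\mathcal D$, and so
$$d^*\le\mathcal D\le C\Xi+C\frac nq\sum_{q\mid t}\nu_t.$$
Summing over $j$ and using (4) gives $C(mn+\kappa\Lambda nq+\kappa\Lambda n^2/q)$. The first inequality in (2) completes the proof. For negative spikes, replace $g_t$ by $-g_t$. $\square$

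### 6.4 The coherence-time bound

Take $m=1$ and $L=M$. We may assume $T\le N\le M$, replacing $T$ by $N$ if necessary.

Split the run into windows at the resets. Let $\mathsf h_e$ be the distance between the conditional outcome laws of window $e$ with and without a given spike. By Proposition 6.3, some spike satisfies
$$\mathbb E\sum_e\mathsf h_e^2\le C\kappa\Lambda N\sqrt T/M,$$
where the expectation is taken without the spike.

Let $\lambda_e$ be the likelihood ratio of window $e$. Then $\sqrt{\lambda_e}-1$ has conditional mean $-\mathsf h_e^2/2$ and conditional second moment $\mathsf h_e^2$. If the displayed bound is a sufficiently small constant, both $\sum_e(\sqrt{\lambda_e}-1)$ and $\sum_e(\sqrt{\lambda_e}-1)^2$ are small with probability $0.9$. On that event $\prod_e\lambda_e\ge0.9$. The two record laws then have total variation distance below $1/3$, which rules out estimation. Hence
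$$N\ge\frac{cM}{\kappa\Lambda\sqrt T}.\tag{9}$$

## 7 Lower bounds for many spikes

Assume that $M$ is large and $b\le M^{1/5}$. Set
$$m=\lfloor M^{1/4}\rfloor,\qquad L=m^3,\qquad\eta=\Lambda^{-500}.$$
Let $T_0$ be the largest power of two not exceeding $m^2\eta^3/\kappa$. An *epoch* consists of $T_0$ steps. For $t\le T_0$,
$$\Gamma(t)/L\le C\eta^3t/T_0.\tag{10}$$

### 7.1 Adding a random set of spikes

**Lemma 7.1.** Fix some spikes, a set of empty factors, an entering state $A$, and an interval whose length $t\le T_0$ is a power of two. Form $W$ by giving each of these empty factors a uniformly random signed spike, independently with probability $p\le1/2$. Let $\mathcal N^W$ be the receiver's channel over the interval with $W$ added. Then
$$\mathbb E\|\mathcal N^W(A)-\mathcal N^\varnothing(A)\|_1\le C\Lambda\sqrt{x(t)},\qquad x(t):=p\eta^3t/T_0.$$

*Proof.* Apply the Efron–Stein inequality to the Hilbert-space-valued function $W\mapsto\sqrt{\mathcal N^W(A)}$. Its variance is at most
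$$\frac p{1-p}\,\mathbb E_W\sum_{i\text{ empty in }W}\ \mathbb E_{\xi}\,\mathsf h\big(\mathcal N^W(A),\mathcal N^{W+\xi}(A)\big)^2,$$
where $\xi$ is a uniform spike on factor $i$. By Proposition 6.3 and (10), an independent copy $W'$ satisfies
$$\mathbb E\,\mathsf h\big(\mathcal N^W(A),\mathcal N^{W'}(A)\big)^2\le Cx(t).\tag{11}$$
It remains to compare $\mathbb E\mathcal N^W$ with $\mathcal N^\varnothing$.

Consider the averaged process that redraws $W$ every $r$ steps. For $r=t$ it is $\mathbb E\mathcal N^W$. For $r=1$ it is $\mathcal N^\varnothing$, because the signs are uniform. We show that doubling $r$ changes the expectation of any final Hermitian contraction by at most $C\sqrt{x(t)}$.

Group the intervals of length $r$ into adjacent pairs. Let each pair share one draw with probability $\beta$, and use two independent draws otherwise. Let $\psi(\beta)$ be the final expectation.

Fix a pair $J$ and average over all other pairs. Let $B^W$ be the state at the midpoint of $J$ when its first half uses $W$. Let $H^W$ be the test pulled back to the midpoint when its second half uses $W$. Put
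$$Y^W=H^W-\mathbb EH^W,\qquad v_J=\mathbb E\operatorname{Tr}B^{W'}(Y^W)^2.$$
The contribution of $J$ to $\psi'(\beta)$ is $\mathbb E\operatorname{Tr}(B^W-B^{W'})Y^W$. With $\Delta=\sqrt{B^W}-\sqrt{B^{W'}}$,
$$B^W-B^{W'}=\Delta\sqrt{B^{W'}}+\sqrt{B^{W'}}\Delta+\Delta^2.$$
By (11), the contribution has magnitude at most $C\sqrt{x(r)v_J}+Cx(r)$.

Now follow the second moment of the pulled-back test in the averaged forward state. By Kadison–Schwarz and operator convexity of the square, it increases by at least $(1-\beta)v_J$ across $J$. It lies in $[0,1]$, so $\sum_Jv_J\le1/(1-\beta)$. Cauchy–Schwarz gives
$$|\psi'(\beta)|\le C\sqrt{x(t)/(1-\beta)}+Cx(t).$$
Integrate over $\beta$, and sum over the at most $\Lambda$ doublings. $\square$

### 7.2 Higher differences

Give each factor an independent uniform signed spike and an independent uniform *label* in $[0,1)$. For $V\subseteq[0,1/2)$, let $\mathcal N^V$ be the receiver's channel when exactly the spikes with labels in $V$ are present.

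For disjoint sets $V_0,\dots,V_r\subseteq[0,1/2)$, write $V_S=\bigcup_{a\in S}V_a$. Define the mixed difference
$$\nabla_{[r]}\mathcal N^{V_0}=\sum_{S\subseteq[r]}(-1)^{r-|S|}\mathcal N^{V_0\cup V_S}.$$

**Lemma 7.2.** Suppose $1\le r\le48\Lambda^{80}$ and $V_1,\dots,V_r$ have measure at most $s\le1/4$. Condition on the spikes with labels in $[0,1/2)\setminus V_{[r]}$. For one epoch and any fixed entering state $A$,
$$\mathbb E\|\nabla_{[r]}\mathcal N^{V_0}(A)\|_1\le16^{-r}s^{r/12}.$$

*Proof.* Let $\eta_r(t)$ be the supremum of this expectation over intervals of length $t$, sets, conditionings, and Hermitian inputs of trace norm at most one. Put $\eta_0=1$ and $y(t)=\eta\sqrt{st/T_0}$.

Under the conditioning, each remaining factor falls in a given $V_a$ with probability at most $2s$. Lemma 7.1 gives $\eta_1(t)\le y(t)$. Hence $\eta_r(t)\le32y(t)$ for $r\le6$.

For a single step, expand the product source. Only sets of factors that meet every $V_a$ survive in the mixed difference. Lemma 6.2(b) gives
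$$\eta_r(1)\le\big((1+s/\sqrt L)^m-1\big)^r\le(2sm/\sqrt L)^r\le y(1)^{r/3}.$$

For two consecutive intervals, with channels $\mathcal N_-$ and $\mathcal N_+$, the product rule is
$$\nabla_{[r]}(\mathcal N_+\mathcal N_-)^{V_0}=\sum_{S\subseteq[r]}\big(\nabla_{[r]\setminus S}\,\mathcal N_+^{V_0\cup V_S}\big)\big(\nabla_S\,\mathcal N_-^{V_0}\big).$$
The right-hand factor does not depend on the spikes in $V_{[r]\setminus S}$. Averaging over those spikes first gives
$$\eta_r(2t)\le2\eta_r(t)+\sum_{0<i<r}\binom ri\eta_i(t)\eta_{r-i}(t).$$

Let $e_r=\lceil r/6\rceil$ and $\beta_r=\max_t\eta_r(t)/(r!\,y(t)^{e_r})$, over powers of two $t\le T_0$. For $r\ge7$ we have $2\le e_r\le r/3$ and $e_i+e_{r-i}\ge e_r$. In particular $y(2t)^{e_r}\ge2y(t)^{e_r}$. Iterating over at most $\Lambda$ scales gives, for every $r$,
$$\beta_r\le32+\Lambda\sum_{0<i<r}\beta_i\beta_{r-i}.$$
Comparison with the Catalan recursion gives $\beta_r\le(256\Lambda)^r$. Therefore
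$$\eta_r(T_0)\le(256r\Lambda\eta^{1/6})^rs^{r/12},$$
and $256r\Lambda\eta^{1/6}\le1/16$ for large $M$. $\square$

### 7.3 Switching on the decoys

Let $\Theta$ be the set of spikes with labels in $[0,1/4)$. These are the true spikes. Let $U$ be the set with labels in $[0,1/2)$, so that $U\setminus\Theta$ consists of decoys.

Fix an epoch, the preceding record, and an entering register state. For a spike set $\Theta'$, let $P^{\Theta'}(a)$ be the law of the epoch's outcomes.

**Lemma 7.3.** Put $k=78\Lambda^{81}$. Condition on $\Theta$, and allow the entering state to depend on $\Theta$. There is a random nonnegative function $e$ with $\mathbb E\sum_ae(a)\le3/M$ such that
$$P^\Theta(a)\le2^k\max_{R\subseteq U,\ |R|\le k}P^{U\setminus R}(a)+e(a)\qquad\text{for all }a.$$

*Proof.* For $V\subseteq[1/4,1/2)$, let $F(V)$ be the outcome law when the spikes of $U$ with labels in $V$ are switched off. Then $P^\Theta=F([1/4,1/2))$. We expand this expression in $\Lambda$ stages, halving the switched-off set each time.

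Put $k_i=24\Lambda i^{79}$. At stage $i$, each term has the form $\pm F(V)$, where $V$ has measure at most $2^{-i-1}$. Split $V$ into $2k_i$ parts of equal measure. Möbius inversion gives
$$F(V)=\sum_{R\subseteq[2k_i]}\ \sum_{R'\subseteq R}(-1)^{|R\setminus R'|}F(V_{R'}).$$

The summands with $|R|\le k_i$ contribute at most $9^{k_i}$ terms, each with a switched-off set of at most half the measure. These terms pass to the next stage.

Each inner sum with $|R|>k_i$ is, up to sign, a mixed difference of order $|R|$. By Lemma 7.2, their total expected $\ell_1$ norm is at most $4^{k_i}16^{-k_i}2^{-ik_i/12}$. We put their absolute values into $e$. The total error over all stages is at most
$$\sum_{i\ge1}9^{k_1+\dots+k_{i-1}}\,2^{-ik_i/12}\le\sum_{i\ge1}2^{-\Lambda i^{80}}\le2/M.$$

At the end there are at most $2^{77\Lambda^{81}}$ terms, and each switched-off set has measure at most $2^{-\Lambda-2}$. Such a set contains more than $k$ spikes with probability at most $(2m\,2^{-\Lambda-2})^k\le2^{-k}$. Move the terms for which this happens into $e$, at an expected cost of at most $1/M$. Every remaining term is $\pm P^{U\setminus R}$ with $|R|\le k$. $\square$

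### 7.4 Proof of Theorem 2.1(b)

Run a successful receiver on the source with spike set $\Theta$, and pad the run to $E$ epochs. We first show that $E\ge m/(\kappa\Lambda^{83})$. We may assume $E\le m$.

Define a comparison process $Q_U$ that depends only on $U$. At the start of each epoch, it replaces the register by $I/K$ and chooses a uniformly random set of at most $k$ factors. It runs the epoch with the spikes of $U$ outside those factors.

Every register state is at most $K\cdot I/K$, and there are at most $(m+1)^k$ choices of the set. Put $Z=2K(2m+2)^k$. Given the earlier record, Lemma 7.3 implies
$$P^\Theta(a)\le\tfrac Z2\,Q_U(a)+e(a).$$
The lemma applies because, given $\Theta$, the decoys are independent of the true record and register.

An outcome with $P^\Theta(a)>ZQ_U(a)$ must have $P^\Theta(a)<2e(a)$. Such outcomes have probability at most $6/M$ in each epoch. Except with probability $6m/M$, the complete record $h$ therefore satisfies
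$$P^\Theta(h)\le Z^EQ_U(h).$$

Given $U$, the set $\Theta$ is a uniformly random subset of $U$. On success, $h$ and $U$ determine $\Theta$. Summing over records gives
$$\frac23\le\frac{6m}M+\Pr\{|U|<m/4\}+Z^E2^{-m/4}.$$
The first two terms tend to zero. Hence $E\ge m/(5\log_2Z)\ge m/(\kappa\Lambda^{83})\ge2$, and
$$N\ge\frac{ET_0}2\ge\frac{M^{3/4}}{\kappa^2\Lambda^C}.$$
This holds for every coherence time. Together with (9), it proves Theorem 2.1(b). $\square$

## 8 The estimator

### 8.1 Proof of Theorem 2.3

We first treat a finitely supported prior on states. Given the current posterior $w$, with mean state $\bar\rho$, measure the next copy with the pretty-good measurement
$$\{w_\theta\,\bar\rho^{-1/2}\rho_\theta\bar\rho^{-1/2}\}_\theta .$$

Fix $j$, and let $X=\operatorname{Tr}\rho_\theta O_j$ have posterior median $x_0$. For $r>0$, put
$$u_\pm(r)=\sqrt{w\{\pm(X-x_0)\ge r\}},\qquad\Psi=\int_0^2r(u_++u_-)\,dr.$$
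Our potential is
$$\Phi=\iint_{x<y}\sqrt{w\{X\le x\}\,w\{X\ge y\}}\;dx\,dy .$$
Split the integral according to the position of $x_0$. Since $u_\pm$ is decreasing and at most one, $(\int u_\pm)^2\le2\int ru_\pm$ and $r^2u_\pm(r)\le2\Psi$. It follows that
$$\Psi/\sqrt2\le\Phi\le2\Psi,\qquad\mathbb E_w(X-x_0)^4\le8\Psi^2\le16\Phi^2.\tag{12}$$

For disjoint events $A$ and $B$, let $P_A$ and $P_B$ be the conditional outcome laws. One measurement decreases $\sqrt{w(A)w(B)}$ in expectation by
$$\tfrac12\sqrt{w(A)w(B)}\;\mathsf h(P_A,P_B)^2.$$
Take $B=\{X\le x\}$ and $A=\{X\ge y\}$, with $x_0\le x<y=x_0+r$. Then $w(A)\le1/2\le w(B)$, and the conditional means of $X$ differ by at least $r/2$.

For events $F$ and $F'$ with conditional mean states $\rho_F$ and $\rho_{F'}$, put
$$k(F,F')=\operatorname{Tr}\big[\rho_F\bar\rho^{-1/2}\rho_{F'}\bar\rho^{-1/2}\big].$$
Then $P_F(F')=w(F')k(F,F')$, so $k(A,B)\le2$. Since $\|\bar\rho^{1/4}O_j\bar\rho^{1/4}\|_2\le1$, Cauchy–Schwarz gives
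$$k(A,A)+k(B,B)-2k(A,B)=\|\bar\rho^{-1/4}(\rho_A-\rho_B)\bar\rho^{-1/4}\|_2^2\ge r^2/4.$$
Thus $k(F,F)-k(A,B)\ge r^2/8$ for some $F\in\{A,B\}$. Testing whether the outcome lies in $F$ gives $\mathsf h(P_A,P_B)^2\ge c\,w(A)r^4$. The same argument applies below the median.

The expected decrease of $\Phi$ is therefore at least $c\int r^5(u_+^3+u_-^3)\,dr$. Put $\lambda=\ln(2N)$. Hölder's inequality on $[1/N,2]$ gives, for the potential $\Phi_t$ after $t$ measurements,
$$\mathbb E\Phi_t^3\le C\lambda^2\,\mathbb E(\Phi_t-\Phi_{t+1})+CN^{-6}.\tag{13}$$
Since $(\mathbb E\Phi_t)^3\le\mathbb E\Phi_t^3$, this recursion gives $\mathbb E\Phi_N\le C\lambda/\sqrt N$.

Now average (13) over a uniformly random $t\in\{N,\dots,2N-1\}$. We obtain $\mathbb E\Phi_t^3\le C\lambda^3N^{-3/2}$, and hence $\mathbb E\Phi_t^2\le C\lambda^2/N$. Stop at this random time and output the posterior medians. The measurements do not depend on $j$, so (12) proves the bound for the given prior.

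Finally, take a finite net of states at trace distance $N^{-2}$. Mixtures of receivers have a convex set of risk vectors on this net. The minimax theorem gives one receiver that meets the bound, up to a factor two, at every net point. Passing to an arbitrary state adds $O(1/N)$. $\square$

### 8.2 Marking an index

In this subsection and the next, $G_1,\dots,G_L$ are arbitrary Hermitian contractions, with means $\mu_j=\operatorname{Tr}\rho G_j$.

**Lemma 8.1.** Suppose each $\mu_j$ is at most $a$ or at least $a+\delta$. The unitary that flips a flag qubit on index $j$ exactly when $\mu_j>a$ can be implemented to diamond-norm error $\xi$ with $O(d^2/\xi)$ copies. It needs an extra register of dimension $d+1$, where $d=O(\delta^{-2}\log(2/\xi))$.

*Proof.* Use the symmetric subspace of $d$ qubits, initially in $|+\rangle^{\otimes d}$. Let $P$ generate a common rotation, with $\|P\|\le d$, so that after $e^{i\mu P}$ each qubit reads $1$ with probability $(1+\sin\mu)/2$.

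Apply $V=\sum_j|j\rangle\langle j|\otimes e^{i\mu_jP}$, flip the flag if the number of ones exceeds a suitable threshold, and apply $V^*$. By Hoeffding's inequality, this has error at most $\xi/2$.

To implement $V$, apply $\exp\big(\frac in\sum_j|j\rangle\langle j|\otimes P\otimes G_j\big)$ to each of $n$ fresh copies. Each step agrees with $\sum_j|j\rangle\langle j|\otimes e^{i\mu_jP/n}$ to first order, so the total error is $O(d^2/n)$. The same construction implements $V^*$. $\square$

### 8.3 Coherent search

**Proposition 8.2.** Fix $\eta\in(0,1)$, and let $a\ge\eta$ and $16/\eta^2\le q\le L$, with $q$ an integer. Suppose that one index $*$ has $\mu_*\ge a+\delta$, that all other means are at most $a$, and that $\sum_j\mu_j^2\le L/q$. A receiver can output $*$ with probability at least $\eta^2/2048$ using
$$\big(\sqrt{Lq}+L/q\big)\,\mathrm{poly}(\log L,1/\delta,1/\eta)$$
copies and $O(\log^2(L/\eta)+\log(1/\delta))$ qubits.

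*Proof.* Let $r$ be the least integer with $4^r\ge256\sqrt{rL}/\eta$. The register has an orthonormal basis indexed by the subsets of $[L]$ of size at most $r$, and it starts in the empty set.

Let $a_j$ delete $j$ from a set that contains it, and annihilate all other sets. Put $n_j=a_j^*a_j$ and $\hat n=\sum_jn_j$. Define
$$B=L^{-1/2}\sum_ja_j\otimes G_j,\qquad\bar B=L^{-1/2}\sum_j\mu_ja_j,\qquad\Delta=\frac1{10\sqrt{qr}}.$$
Cauchy–Schwarz gives $\|B\|\le\sqrt r$ and $\|\bar B\|\le\sqrt{r/q}$.

The receiver performs $R=\lfloor\sqrt L/(4q\Delta)\rfloor$ rounds and then measures the set. Each round has two parts.

1. *Drive.* Apply $e^{\Delta(B^*-B)}$ to the register and each of $q$ fresh copies.
2. *Clean.* Mark each stored index with Lemma 8.1. Move the marked and unmarked indices reversibly into separate registers, and discard the unmarked ones.

We first assume exact marking. Cleaning then preserves
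$$p=\langle n_*\rangle\qquad\text{and}\qquad z=\operatorname{Re}\langle a_*\rangle,$$
and it leaves $\hat n\le1$.

*The register rarely fills.* We have $2^{\hat n}(B^*-B)2^{-\hat n}=2B^*-B/2$. Expand the exponential and average over the fresh copy. One drive step multiplies $\langle4^{\hat n}\rangle$ by at most
$$1+3\Delta\|\bar B\|+(5\Delta\sqrt r)^2\le1+0.55/q.$$
Part of a step multiplies it by at most $e^{5\Delta\sqrt r}\le2$. Hence $\Pr\{\hat n=r\}\le16\cdot4^{-r}$ at all times.

*The occupation of $*$ stays bounded.* Since
$$[n_*,B^*-B]=L^{-1/2}(a_*+a_*^*)\otimes G_*,$$
one step changes $p$ by at most $\Delta/\sqrt L$. Also $Rq\Delta/\sqrt L\in[1/8,1/4]$. Thus $p\le1/4$ throughout.

*The amplitude of $*$ grows.* The commutator $[a_*,B^*-B]$ preserves $\hat n$. On $\hat n<r$ it equals $L^{-1/2}(I-2n_*)\otimes G_*$. On $\hat n=r$ it differs from that operator by at most $2\sqrt r$ in norm.

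During a step, the joint state moves from its initial product state by at most $4\Delta\sqrt r\le\eta/10$ in trace norm. The step therefore increases $z$ by at least
$$\frac\Delta{\sqrt L}\Big((1-2p)\mu_*-\frac\eta{10}\Big)-32\Delta\sqrt r\,4^{-r}\ge\frac{\Delta\eta}{4\sqrt L}.$$
At the end $z\ge\eta/32$, so $p\ge z^2\ge\eta^2/1024$. After the last cleaning, no other index is present.

There are $rR$ markings. Implementing each to error $\xi=\eta^2/(2048rR)$ loses at most half of this probability. The number of copies is $Rq+O(r^2R^2d^2/\eta^2)$, and $R=O(\sqrt{rL/q})$. The register needs $O(r\log L+\log d)$ qubits. $\square$

### 8.4 Proof of Theorem 2.1(a)

Here $\widetilde O$ hides powers of $\Lambda$ and constants depending on $\epsilon$. Let $S$ be an integer with $\Lambda^3\le S\le M^{1/4}$. We give an estimator that uses $\widetilde O(M/S)$ copies, in coherent runs of length $\widetilde O(S^2)$.

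*First estimates.* Apply Theorem 2.3 with $N=S^3$, and write $e_j=\operatorname{Tr}\rho O_j-\nu_j$. With probability $0.99$,
$$\sum_je_j^4\le C\Lambda^2M/S^3.\tag{14}$$
Partition the indices randomly into groups of size $S^3$, padding with zero observables. By (14), the sum of $e_j^2$ over a group has expectation at most $C\Lambda S^{3/2}\le S^2/2$. By the Chernoff bound for sampling without replacement, all these sums are at most $S^2$ with probability $0.99$.

*Finding an error in a group.* Form the $L=2S^3$ contractions $\pm(O_j-\nu_jI)/2$. Their squared means sum to at most $S^2/2$. Suppose some $|e_j|>\epsilon$.

Put $k=\lceil\log_2L\rceil$ and $\delta=\epsilon/(4k)$. Let $N_i$ be the number of means above $\epsilon/4+i\delta$. Since $1\le N_k\le\dots\le N_0\le L$, some $i<k$ has $N_i\le2N_{i+1}$.

Keep each entry independently with probability $2^{-l}\in(1/(4N_i),1/(2N_i)]$, and replace the other entries by zero. With probability at least $1/16$, the hypotheses of Proposition 8.2 then hold with
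$$a=\epsilon/4+i\delta,\qquad\eta=\epsilon/4,\qquad q=S.$$
Try every pair $(i,l)$ a total of $O(\Lambda/\epsilon^2)$ times. This uses $\widetilde O(S^2)$ copies. With probability $1-M^{-3}$, some candidate has $|e_j|>\epsilon/2$.

*Correcting it.* Measure each candidate directly, to accuracy $\epsilon/16$ and with failure probability $M^{-3}$. If a new value differs from $\nu_j$ by more than $\epsilon/4$, replace $\nu_j$ and search the group again. If none does, proceed to the next group.

A replacement occurs only when $|e_j|>3\epsilon/16$, and it reduces that error to at most $\epsilon/16$. So the group sums only decrease, and (14) allows at most $\widetilde O(M/S^3)$ replacements. There are $O(M/S^3)$ groups. The total number of copies is
$$2S^3+\widetilde O(S^2\cdot M/S^3)=\widetilde O(M/S).$$
Abort if this budget is exceeded. With probability at least $2/3$, all final errors are at most $\epsilon$.

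*Choosing $S$.* Take $S=\lfloor\min\{M^{1/4},\sqrt T/\Lambda^{C'}\}\rfloor$, with $C'$ large enough that each search run uses at most $T$ copies. Delaying a run until it fits between two resets at most doubles the cost. If this value of $S$ is below $\Lambda^3$, then $T$ is polylogarithmic, and measuring each observable separately meets the bound. The register has $O(\Lambda^2)$ qubits. $\square$

## 9 Discussion

The register term in the bound of [TS26a] reflects a real effect. For $M$ anticommuting reflections, memoryless receivers need about $M$ copies [CGY24], and Theorem 2.1(a) beats that by a polynomial factor with $O(\log^2M)$ qubits. This agrees with their results for local Paulis and Majorana cross correlations, whose memoryless cost is already about $\sqrt M$ or less.

Three questions remain open here. The first is the dependence on accuracy, which we have held fixed. The second is the exact dependence on $b$ when the register has polynomial size. The third concerns the source dimension. Lemma 6.2 removes the factors one at a time and needs each to be much larger than all its predecessors. We do not know how many source qubits are needed before the exponent $3/4$ appears.

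## 10 Conclusion

At fixed accuracy $\epsilon\le1/100$ and in unrestricted dimension, a persistent register of between $C\log^2M$ and $M^{o(1)}$ qubits estimates $M$ observables with $M^{3/4\pm o(1)}$ copies in the worst case. The exponent balances two abilities. Single-copy measurements can examine many factors at once, while the register can search coherently for only a few biases at a time.
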